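\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5 cm,nohead]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\Hn}{{\mathbb H}^n}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\J}{{\rm J}}
\newcommand{\I}{{\rm I}}

\begin{document}
\title{A complete characterization of convex quadratic functions\\ on the hyperbolic space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper the hyperbolic convexity of quadratic functions with an arbitrary linear term is characterized in terms of their coefficients. This extends the theorem of Ferreira, N\'emeth and Zhu on quadratic forms. We show that convexity is decided by the inertia of two bordered matrices depending on two real parameters. According to the sign of an explicit number, the test must succeed either for one value of the parameters or for all values in a quadrant. In the first case it is equivalent to a linear matrix inequality, and in the second to inequalities for a rational function of one variable and its second iterate. The characterization needs no nondegeneracy assumption and determines the exact modulus of convexity. We also prove that in every degree greater than two the problem is co-NP-hard.
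\end{abstract}

\section{Introduction}

A constrained optimization problem that is not convex in the Euclidean sense may become convex when its feasible set is regarded as a Riemannian manifold. Local minimizers are then global, and Riemannian descent methods have global guarantees, see \cite{Boumal2023}. To benefit from this, one must be able to recognize geodesic convexity from the data of the problem. This is not easy even for quadratic functions on spaces of constant curvature, as the studies \cite{BoltonNemeth,FerreiraNemeth2019} on the sphere show.

The hyperbolic space $\Hn$ is used in the representation of hierarchical data \cite{NickelKiela2018} and in Procrustes problems \cite{Tabaghi2021}, among other applications. In the hyperboloid model it is the upper sheet of the quadric $p^\top\J p=-1$, where $\J=\diag(1,\dots,1,-1)$. Ferreira, N\'emeth and Zhu \cite{FNZ2022} proved that a quadratic form $p^\top Ap$ is convex on $\Hn$ exactly when $A+\alpha\J$ is positive semidefinite for some $\alpha\in\R$, and also exactly when it is bounded from below. Unlike in the Euclidean space, a linear term changes the Hessian, so their theorem does not cover, for instance, least squares functions. The same authors took up non-homogeneous quadratic functions in \cite{FNZ2023}. There they give several characterizations, use them to construct examples, and show that the quadratic part of a convex function is convex. To our knowledge, however, the necessary and sufficient conditions available for arbitrary coefficients still quantify over vectors, as the Hessian condition does, and no counterpart of the matrix condition of \cite{FNZ2022} has been found.

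Our aim is to provide this counterpart for every function $f(p)=p^\top Ap+4b^\top p+c$, where the factor $4$ only simplifies the formulas. The role of $A+\alpha\J$ is taken by the two matrices
\[
\begin{pmatrix}A-r\J&b\\ b^\top&s-r\end{pmatrix},\qquad
\begin{pmatrix}A-s\J&b\\ b^\top&r-s\end{pmatrix},\qquad r,s\in\R .
\]
Assume, as is necessary, that $p^\top Ap$ is convex, and let $\sigma$ be the value of $b^\top p$ at a minimizer of $p^\top Ap$ on $\Hn$. Definition~\ref{def:sigma} also covers the case in which there is no minimizer. Our main result, Theorem~\ref{th:main}, says the following. If $\sigma\le0$, then $f$ is convex if and only if, for \emph{some} $(r,s)$, the first matrix is positive semidefinite and the second has at most one negative eigenvalue. If $\sigma\ge0$, then $f$ is convex if and only if, for \emph{all} $(r,s)$ in an explicit quadrant, one of the two matrices has at most one negative eigenvalue. The first condition can be written as a linear matrix inequality with auxiliary variables. The second reduces to inequalities for the rational function $\Phi(t)=t+b^\top(A-t\J)^{-1}b$ and for $\Phi\circ\Phi$. The theorem treats strong and weak convexity at the same time, with the exact constant. We also show that recognizing convex forms of any fixed degree $d\ge3$ is co-NP-hard.

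Several of our tools come from other problems. Bordered matrices and secular functions such as $\Phi$ are standard for trust region subproblems \cite{SternWolkowicz1995}, and our two cases resemble the global and the local non-global minimizers of those problems \cite{Martinez1994}. Lemma~\ref{le:cert} is a trace bound of Ky Fan type for an indefinite pencil, compare \cite{KovacVeselic1995}. The linear matrix inequality relies on a theorem of Hildebrand \cite{Hildebrand2011}, and the hardness proof uses a cubic form of Nesterov \cite{Nesterov2003}.

The paper is organized in the following way. Section~\ref{sec:not} collects the facts from linear algebra that we need. In Section~\ref{sec:hyp} we compute the Hessian of a quadratic function, and in Section~\ref{sec:sheets} we compare its values on the two sheets of the hyperboloid. Section~\ref{sec:quad} contains the characterization, first for generic coefficients in Section~\ref{sec:reg} and then in general in Section~\ref{sec:main}. Forms of higher degree are treated in Section~\ref{sec:high}, and Section~\ref{sec:fr} lists some open questions.

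\subsection{Notation and Basic Results}\label{sec:not}

Throughout, $n\ge1$, $\J:=\diag(1,\dots,1,-1)\in\R^{(n+1)\times(n+1)}$ and $\langle x,y\rangle:=x^\top\J y$. We write $|x|$ for the Euclidean norm, $e_i$ for the canonical basis vectors, $\I$ for an identity matrix, and $\bar x:=(x_1,\dots,x_n)^\top$ for $x\in\R^{n+1}$. The \emph{hyperbolic space} and the \emph{Lorentz cone} are
\[
\Hn:=\{p\in\R^{n+1}:\langle p,p\rangle=-1,\ p_{n+1}>0\},\qquad
\cL:=\{x\in\R^{n+1}:x_{n+1}\ge|\bar x|\},
\]
and $\partial\cL$ is the boundary of $\cL$. For symmetric matrices, $S\succeq S'$ and $S\succ S'$ mean that $S-S'$ is positive semidefinite and positive definite, respectively. We denote by $\nu(S)$ the number of negative eigenvalues of $S$, counted with multiplicity. It is the largest dimension of a subspace on which $S$ is negative definite. The next facts are standard, see \cite{HornJohnson}.

\begin{lemma}\label{le:lin}
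Let $S,S'$ be symmetric matrices of the same order.
\begin{enumerate}
\item[(i)] If $S\succeq S'$, then $\nu(S)\le\nu(S')$. Moreover, $\nu(U^\top SU)\le\nu(S)$ for every $U$.
\item[(ii)] For each $k$, the set of symmetric matrices with $\nu\le k$ is closed.
\item[(iii)] If $S$ is invertible, then $\nu\left(\begin{smallmatrix}S&b\\ b^\top&\theta\end{smallmatrix}\right)$ equals $\nu(S)$ when $\theta\ge b^\top S^{-1}b$, and $\nu(S)+1$ otherwise.
\item[(iv)] If a linear combination of $S$ and $S'$ is positive definite, then $S$ and $S'$ are simultaneously diagonalizable by a congruence.
\end{enumerate}
\end{lemma}

We call $A=A^\top\in\R^{(n+1)\times(n+1)}$ \emph{admissible} if $A-\alpha\J\succeq0$ for some $\alpha\in\R$. The following properties of such matrices are known, see \cite{KovacVeselic1995}. We include the short proof.

\begin{lemma}\label{le:pencil}
Let $A$ be admissible. Then the eigenvalues $\lambda_0\le\lambda_1\le\dots\le\lambda_n$ of $\J A$ are real. With the convention $\lambda_2:=+\infty$ for $n=1$, the following statements hold.
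\begin{enumerate}
\item[(i)] If $A-\alpha\J\succ0$ for some $\alpha$, then $\lambda_0<\lambda_1$ and there is $Q$ with $Q^\top\J Q=\J$, $Q\Hn=\Hn$ and $Q^\top AQ=\diag(\lambda_1,\dots,\lambda_n,-\lambda_0)$.
\item[(ii)] $A-t\J\succeq0$ if and only if $t\in[\lambda_0,\lambda_1]$.
\item[(iii)] $\nu(A-t\J)=1$ for $t\in(-\infty,\lambda_0)\cup(\lambda_1,\lambda_2)$, and $\nu(A-t\J)\ge2$ if $t>\lambda_2$ is not an eigenvalue of $\J A$.
\item[(iv)] The kernel of $A-\lambda_0\J$ contains a nonzero vector of $\cL$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume first that $A-\alpha\J\succ0$. By Lemma~\ref{le:lin}(iv) and Sylvester's law of inertia, there is $Q$ with $Q^\top\J Q=\J$ and $Q^\top AQ=\diag(\lambda_1,\dots,\lambda_n,-\lambda_0)$, where $\lambda_0<\alpha<\lambda_1\le\dots\le\lambda_n$. These numbers are the eigenvalues of $\J A$, and one of $\pm Q$ preserves $\Hn$. All statements can now be read from $Q^\top(A-t\J)Q=\diag(\lambda_1-t,\dots,\lambda_n-t,t-\lambda_0)$.

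In general we apply this to $A_\varepsilon:=A+\varepsilon\I$ and let $\varepsilon\downarrow0$. The eigenvalues $\lambda_i^\varepsilon$ of $\J A_\varepsilon$ converge to those of $\J A$, which are therefore real. If $A-t\J\succeq0$, then $\lambda_0^\varepsilon\le t\le\lambda_1^\varepsilon$. Conversely, $A_\varepsilon-\lambda_i^\varepsilon\J\succeq0$ for $i=0,1$. Taking limits and convex combinations gives (ii). Item (iii) follows because $\nu$ is locally constant on invertible matrices. For (iv), take a cluster point of Euclidean unit vectors in $\cL\cap\ker(A_\varepsilon-\lambda_0^\varepsilon\J)$.
\end{proof}

\section{Basic Results About Quadratic Functions on the Hyperbolic Space}\label{sec:hyp}

In this section we express the convexity of a quadratic function as a minimization problem. For the geometry of $\Hn$ we refer to \cite{Boumal2023,FNZ2022}. It will be useful to consider both sheets of the hyperboloid, so we set
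\[
\cF_\pm:=\{(p,v):\ \pm p\in\Hn,\ \langle v,v\rangle=1,\ \langle p,v\rangle=0\}.
\]
The normalized geodesics of $\Hn$ are the curves $\gamma(t)=(\cosh t)p+(\sinh t)v$ with $(p,v)\in\cF_+$. Equivalently, they are the curves
\begin{equation}\label{eq:geo}
\gamma(t)=e^tx+e^{-t}y,\qquad x,y\in\partial\cL,\quad \langle x,y\rangle=-\tfrac12 .
\end{equation}
Every nonzero $x\in\partial\cL$ occurs in \eqref{eq:geo}, for instance with $y=-\J x/(2|x|^2)$.

\begin{definition}
Let $m\in\R$. A smooth function $f:\Hn\to\R$ is \emph{$m$-convex} if $(f\circ\gamma)''\ge2m$ for every normalized geodesic $\gamma$. It is \emph{hyperbolically convex} if it is $0$-convex.
\end{definition}

Thus $m>0$ corresponds to strong convexity and $m<0$ to weak convexity. Until the end of Section~\ref{sec:quad} we consider
\begin{equation}\label{eq:f}
f(p)=p^\top Ap+4b^\top p+c,\qquad A=A^\top\in\R^{(n+1)\times(n+1)},\quad b\in\R^{n+1},\quad c\in\R,
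\end{equation}
and we define
\[
H(p,v):=p^\top Ap+v^\top Av+2b^\top p,\qquad \mu_\pm:=\inf_{\cF_\pm}H .
\]
Since $\gamma''=\gamma$, we have $(f\circ\gamma)''=2H(\gamma,\gamma')$. Hence
\begin{equation}\label{eq:mu}
f\text{ is $m$-convex}\iff\mu_+\ge m .
\end{equation}
Replacing $b$ by $-b$ interchanges $\mu_+$ and $\mu_-$. Adding a multiple of $\J$ to $A$ does not change $H$ on $\cF_\pm$. Along the geodesic \eqref{eq:geo} we have
\begin{equation}\label{eq:Hgeo}
H(\pm\gamma(t),\gamma'(t))=2e^{2t}x^\top Ax+2e^{-2t}y^\top Ay\pm2\left(e^tb^\top x+e^{-t}b^\top y\right).
\end{equation}
The result that we extend is the following one.

\begin{theorem}[Ferreira, N\'emeth and Zhu \cite{FNZ2022}]\label{th:FNZ}
For $b=0$ the following are equivalent: $f$ is hyperbolically convex; $x^\top Ax\ge0$ for all $x\in\partial\cL$; $A$ is admissible; $f$ is bounded from below on $\Hn$.
\end{theorem}

The next lemma is essentially the necessary condition of \cite{FNZ2023} mentioned in the introduction.

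\begin{lemma}\label{le:adm}
If $A$ is not admissible, then $\mu_+=\mu_-=-\infty$.
\end{lemma}
\begin{proof}
By Theorem~\ref{th:FNZ} there is $x\in\partial\cL$ with $x^\top Ax<0$. Let $t\to+\infty$ in \eqref{eq:Hgeo}.
\end{proof}

\subsection{Comparison of the Two Sheets of the Hyperboloid}\label{sec:sheets}

In this section we determine which of $\mu_+$ and $\mu_-$ is larger.

\begin{definition}\label{def:sigma}
Let $A$ be admissible and $B:=A-\lambda_0\J$. We define a number $\sigma$ as follows.
\begin{enumerate}
\item[(i)] If $\ker B$ meets $\Hn$, choose $z\in\ker B\cap\Hn$ and set $\sigma:=b^\top z$.
\item[(ii)] Otherwise, choose a nonzero $z\in\ker B\cap\partial\cL$ and a solution $w$ of $Bw=-\J z$. Set $\sigma:=b^\top z$ if $b^\top z\ne0$, and $\sigma:=b^\top w$ if $b^\top z=0$.
\end{enumerate}
\end{definition}

In (ii), the vector $z$ exists by Lemma~\ref{le:pencil}(iv). The vector $w$ exists because $u^\top\J z=0$ for all $u\in\ker B$. Indeed, otherwise $\langle u+tz,u+tz\rangle<0$ for a suitable $t$, and $\ker B$ would meet $\Hn$. Everything below holds for any choice of $z$ and $w$.

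\begin{lemma}\label{le:sign}
Let $A$ be admissible. If $\sigma\ge0$, then $\mu_+\ge\mu_-$. If $\sigma\le0$, then $\mu_+\le\mu_-$.
\end{lemma}
\begin{proof}
The second statement is the first one applied to $-b$, so let $\sigma\ge0$. We may assume that $A=B$. It suffices to find a linear map $R$ that preserves the forms $\langle x,x\rangle$ and $x^\top Bx$ and satisfies $Rp\in-\Hn$ and $b^\top Rp\le b^\top p$ for all $p\in\Hn$. Indeed, for $(p,v)\in\cF_+$ we then have $(Rp,Rv)\in\cF_-$ and $H(Rp,Rv)\le H(p,v)$. Note that $\langle p,z\rangle<0$ for all $p\in\Hn$. Hence a map preserving $\langle\cdot,\cdot\rangle$ with $Rz=-z$ sends $\Hn$ to $-\Hn$.

If $z\in\Hn$, take $Rx:=x+2\langle x,z\rangle z$. This reflection satisfies $Rz=-z$, preserves both forms because $Bz=0$, and gives $b^\top Rp=b^\top p+2\langle p,z\rangle\sigma\le b^\top p$.

If $z\in\partial\cL$ and $b^\top z>0$, no map is needed, since \eqref{eq:Hgeo} with $x=z$ gives $\mu_-=-\infty$.

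Finally, let $z\in\partial\cL$, $b^\top z=0$ and $\sigma=b^\top w$. As $B\succeq0$ and $Bw\ne0$, we have $\langle w,z\rangle=-w^\top Bw<0$. So the plane spanned by $z$ and $w$ is nondegenerate, and every vector can be written uniquely as $x=a_1z+a_2w+x'$ with $\langle x',z\rangle=\langle x',w\rangle=0$. Set $Rx:=-a_1z-a_2w+x'$. This map preserves $\langle\cdot,\cdot\rangle$. Since $w^\top Bx'=-\langle z,x'\rangle=0$, it also preserves $x^\top Bx=a_2^2\,w^\top Bw+x'^\top Bx'$. For $x=p\in\Hn$ we have $a_2=\langle p,z\rangle/\langle w,z\rangle>0$, and therefore $b^\top Rp=b^\top p-2a_2\sigma\le b^\top p$.
\end{proof}

\section{Hyperbolically Convex Quadratic Functions}\label{sec:quad}

In this section we characterize the $m$-convexity of the function \eqref{eq:f}. For $r,s,m\in\R$ let
\[
M_m(r,s):=\begin{pmatrix}A-r\J&b\\ b^\top&s-r-m\end{pmatrix},\qquad
N:=\begin{pmatrix}\J&0\\0&2\end{pmatrix},
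\]
so that
\begin{equation}\label{eq:diff}
M_m(r,s)-M_m(s,r)=(s-r)N .
\end{equation}
If $t$ is not an eigenvalue of $\J A$, let
\[
\Phi(t):=t+b^\top(A-t\J)^{-1}b,\qquad \Phi_m(t):=\Phi(t)+m .
\]

\begin{definition}
A pair $(r,s)$ is an \emph{$m$-certificate} if $M_m(r,s)\succeq0$ and $\nu(M_m(s,r))\le1$. For admissible $A$, it is an \emph{$m$-obstruction} if $r<\lambda_0$, $s>\lambda_1$, $\nu(M_m(r,s))\ge2$ and $\nu(M_m(s,r))\ge2$.
\end{definition}

Both notions are unchanged when $b$ is replaced by $-b$, because this acts on $M_m$ by a congruence. By Lemma~\ref{le:lin}(ii), the $m$-obstructions form an open set. For admissible $A$ and $t'\in\R$, Lemmas~\ref{le:lin}(iii) and \ref{le:pencil} give
\begin{align}
M_m(t,t')\succeq0&\iff\Phi_m(t)\le t',&&\text{if }t\in(\lambda_0,\lambda_1),\label{eq:s1}\\
\nu(M_m(t,t'))\le1&\iff\Phi_m(t)\le t',&&\text{if }t\in(-\infty,\lambda_0)\cup(\lambda_1,\lambda_2),\label{eq:s2}\\
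\nu(M_m(t,t'))\ge2&,&&\text{if $t>\lambda_2$ is not an eigenvalue of $\J A$.}\label{eq:s3}
\end{align}
The link between these matrices and $H$ is the following. For $(p,v)\in\cF_+\cup\cF_-$ and $\alpha,\beta\in\R$, the $(n+2)\times2$ matrix $U:=\left(\begin{smallmatrix}p&v\\1&0\end{smallmatrix}\right)$ satisfies
\begin{equation}\label{eq:U}
U^\top NU=\I,\qquad
\tr\left(U^\top\begin{pmatrix}A+\alpha\J&b\\ b^\top&\beta\end{pmatrix}U\right)=H(p,v)+\beta .
\end{equation}

\begin{lemma}\label{le:cert}
If there is an $m$-certificate, then $\min\{\mu_+,\mu_-\}\ge m$.
\end{lemma}
\begin{proof}
Let $(r,s)$ be an $m$-certificate, $(p,v)\in\cF_+\cup\cF_-$ and $S:=U^\top M_m(r,s)U$. Both eigenvalues of $S$ are nonnegative. By \eqref{eq:diff} and \eqref{eq:U}, we have $S-(s-r)\I=U^\top M_m(s,r)U$, and this matrix has at most one negative eigenvalue. So the larger eigenvalue of $S$ is at least $s-r$. Hence $s-r\le\tr S=H(p,v)+s-r-m$.
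\end{proof}

\subsection{Regular Quadratic Functions}\label{sec:reg}

In this section we compute $\mu_+$ for generic coefficients. We call $(A,b)$ \emph{regular} if $A-\alpha\J\succ0$ for some $\alpha$, the eigenvalues of $\J A$ are distinct, and $b^\top u\ne0$ for every eigenvector $u$ of $\J A$.

Let $(A,b)$ be regular and let $Q$ be as in Lemma~\ref{le:pencil}(i). Replacing $(A,b)$ by $(Q^\top AQ-\lambda_0\J,Q^\top b)$ preserves $\mu_\pm$ and $\sigma$, and subtracts $\lambda_0$ from each $\lambda_i$. It also preserves $s-\Phi(r)$, provided that $\lambda_0$ is subtracted from $r$ and $s$. Thus, in the proofs of this section we may assume that
\begin{equation}\label{eq:nf}
A=\diag(\lambda_1,\dots,\lambda_n,0),\qquad 0=\lambda_0<\lambda_1<\dots<\lambda_n,\qquad b_1\cdots b_{n+1}\ne0 .
\end{equation}
In this case $\sigma=b_{n+1}$ and
\begin{equation}\label{eq:Phi}
\Phi(t)=t+\frac{b_{n+1}^2}{t}+\sum_{i=1}^n\frac{b_i^2}{\lambda_i-t}.
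\end{equation}
We begin by constructing points of $\cF_\pm$ from pairs of real numbers.

\begin{lemma}\label{le:cycle}
Assume \eqref{eq:nf}. Let $r<s$ be different from $\lambda_0,\dots,\lambda_n$ and let $\kappa\ne0$. Define $x,y,p,v$ by
\[
x=-(A-r\J)^{-1}b=p-\kappa v,\qquad y=-(A-s\J)^{-1}b=p+\kappa^{-1}v .
\]
Then $(p,v)\in\cF_+\cup\cF_-$ if and only if
\begin{equation}\label{eq:cycle}
\Phi'(r)=\kappa^2,\qquad\Phi'(s)=\kappa^{-2},\qquad s-\Phi(r)=r-\Phi(s).
\end{equation}
In this case $H(p,v)=s-\Phi(r)$, the number $\theta:=v^\top Av$ satisfies $\theta\ge\lambda_1$ and $r<\theta<s$, and
\begin{equation}\label{eq:coord}
p_i=-\frac{b_i(\lambda_i-\theta)}{(\lambda_i-r)(\lambda_i-s)}\quad(1\le i\le n),\qquad p_{n+1}=-\frac{\sigma\theta}{rs}.
\end{equation}
\end{lemma}
\begin{proof}
The identity $(A-s\J)^{-1}-(A-r\J)^{-1}=(s-r)(A-s\J)^{-1}\J(A-r\J)^{-1}$ gives
\[
\langle x,x\rangle=\Phi'(r)-1,\qquad\langle y,y\rangle=\Phi'(s)-1,\qquad\langle x,y\rangle=\frac{\Phi(s)-\Phi(r)}{s-r}-1 .
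\]
On the other hand, $(p,v)\in\cF_+\cup\cF_-$ if and only if these three numbers are $\kappa^2-1$, $\kappa^{-2}-1$ and $-2$, respectively. This proves the first statement.

Now assume \eqref{eq:cycle} and let $h(u):=u^\top Au+2b^\top u$. From $Ax=r\J x-b$ and $b^\top x=r-\Phi(r)$ we get $h(x)=r\langle x,x\rangle+b^\top x=\kappa^2r-\Phi(r)$. Similarly, $h(y)=\kappa^{-2}s-\Phi(s)$. Expanding $h(p-\kappa v)$ and $h(p+\kappa^{-1}v)$, we obtain
\[
(1+\kappa^2)H(p,v)=h(x)+\kappa^2h(y)=\big(s-\Phi(r)\big)+\kappa^2\big(r-\Phi(s)\big),
\]
so $H(p,v)=s-\Phi(r)$. Next, multiplying $(\kappa+\kappa^{-1})Av=A(y-x)=\J(sy-rx)$ by $v^\top$ gives
\[
\theta=\frac{\kappa^2r+s}{1+\kappa^2}\in(r,s).
\]
Moreover, $\theta\ge\lambda_1|\bar v|^2\ge\lambda_1$. Finally, \eqref{eq:coord} is the equality $p=(x+\kappa^2y)/(1+\kappa^2)$ written in coordinates.
\end{proof}

The next lemma shows that the minimizers of $H$ arise in this way, and locates $r$ and $s$.

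\begin{lemma}\label{le:min}
Assume \eqref{eq:nf}. There are $r<\lambda_1$ and $s\in(\lambda_1,\lambda_2)$ such that $\sigma r<0$ and $\mu_+=s-\Phi(r)=r-\Phi(s)$.
\end{lemma}
\begin{proof}
On the closed set $\cF_+$ we have $H(p,v)\ge\frac{\lambda_1}{2}(|p|^2+|v|^2)-2|b||p|$. So $H$ has a minimizer $(p,v)$ there. The gradients of the three equations defining $\cF_+$ are linearly independent. Hence there are multipliers $\alpha,\rho,\theta$ with
\begin{equation}\label{eq:kkt}
Ap+b=\J(\alpha p+\rho v),\qquad Av=\J(\rho p+\theta v).
\end{equation}
The second equation gives $\rho=-p^\top Av$ and $\theta=v^\top Av$.

We claim that no minimizer has $v=\pm e_j$ with $j\le n$. Otherwise $p_j=0$ and $\rho=0$, and the $j$-th coordinate of the first equation in \eqref{eq:kkt} reads $b_j=0$, contrary to \eqref{eq:nf}. It follows that $\rho\ne0$, because the only eigenvectors of $\J A$ with $\langle v,v\rangle=1$ are $\pm e_1,\dots,\pm e_n$.

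Consequently, the matrix $\left(\begin{smallmatrix}\alpha&\rho\\ \rho&\theta\end{smallmatrix}\right)$ has eigenvalues $r<s$, with orthogonal eigenvectors of the form $(1,-\kappa)^\top$ and $(1,\kappa^{-1})^\top$, where $\kappa\ne0$. Taking the corresponding combinations of the equations \eqref{eq:kkt}, we obtain
\[
(A-r\J)(p-\kappa v)=-b,\qquad(A-s\J)(p+\kappa^{-1}v)=-b .
\]
Since no coordinate of $b$ vanishes, $r$ and $s$ are different from $\lambda_0,\dots,\lambda_n$. Thus Lemma~\ref{le:cycle} applies and gives $\mu_+=s-\Phi(r)=r-\Phi(s)$ and $s>\theta\ge\lambda_1>0$. As $p_{n+1}>0$, formula \eqref{eq:coord} implies that $\sigma r<0$.

For $i\le n$, changing the signs of both $p_i$ and $v_i$ preserves $\cF_+$ and adds $-4b_ip_i$ to $H$. Hence $b_ip_i\le0$. By \eqref{eq:coord} and $r<\theta<s$, this means that
\begin{equation}\label{eq:loc}
\lambda_i\in(r,\theta]\cup(s,+\infty),\qquad i=1,\dots,n .
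\end{equation}
In particular, $r<\lambda_1$. It remains to prove that $s<\lambda_2$ when $n\ge2$. Take a unit vector $u$ in the span of $e_1,e_2$ with $\langle p,u\rangle=0$. Then $(p,u)\in\cF_+$, so $\theta\le u^\top Au\le\lambda_2$. If $\theta=\lambda_2$, then $u=\pm e_2$ and $(p,u)$ is a minimizer, contrary to the claim. Therefore $\theta<\lambda_2$, and \eqref{eq:loc} gives $s<\lambda_2$.
\end{proof}

\begin{proposition}\label{pr:reg}
Let $(A,b)$ be regular. Then $\sigma\ne0$ and
\begin{align}
\mu_+&=\max_{\lambda_0<r<\lambda_1<s<\lambda_2}\ \min\{s-\Phi(r),\,r-\Phi(s)\},&&\text{if }\sigma<0,\label{eq:maxmin}\\
\mu_+&=\min_{r<\lambda_0,\ \lambda_1<s<\lambda_2}\ \max\{s-\Phi(r),\,r-\Phi(s)\},&&\text{if }\sigma>0.\label{eq:minmax}
\end{align}
\end{proposition}
\begin{proof}
We assume \eqref{eq:nf}. First let $\sigma<0$. For $(r,s)$ in the range of \eqref{eq:maxmin}, set $m:=\min\{s-\Phi(r),r-\Phi(s)\}$. By \eqref{eq:s1} and \eqref{eq:s2}, the pair $(r,s)$ is an $m$-certificate, so $\mu_+\ge m$ by Lemma~\ref{le:cert}. The pair given by Lemma~\ref{le:min} lies in this range and yields equality.

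Now let $\sigma>0$. Let $\psi(r,s):=\max\{s-\Phi(r),r-\Phi(s)\}$ on $\Omega:=(-\infty,0)\times(\lambda_1,\lambda_2)$. By Lemma~\ref{le:min}, $\psi$ takes the value $\mu_+$. We must show that $\psi\ge\mu_+$.

We first prove that $\psi$ has a minimizer. By \eqref{eq:Phi}, $\Phi(t)\to-\infty$ as $t\to-\infty$, as $t\uparrow0$ and as $t\downarrow\lambda_1$. Moreover, $\Phi(t)\to+\infty$ as $t\uparrow\lambda_2$, also when $\lambda_2=+\infty$. If $\psi(r,s)\le\mu_+$, then $\Phi(r)\ge\lambda_1-\mu_+$, so $r$ lies in a fixed compact set $K\subset(-\infty,0)$. Then $\Phi(s)\ge\min K-\mu_+$, so $s\ge s_0$ for a fixed $s_0\in(\lambda_1,\lambda_2)$. Choose $s_1\in(s_0,\lambda_2)$ such that $r-\Phi(s)\le s-\Phi(r)$ on $K\times[s_1,\lambda_2)$. On this set $\psi$ increases with $s$. Hence a minimizer $(r,s)$ of $\psi$ on $K\times[s_0,s_1]$ minimizes $\psi$ on the open set $\Omega$.

At this point $s-\Phi(r)=r-\Phi(s)$. Indeed, if the first term were larger we could decrease $\psi$ by decreasing $s$, and if the second were larger we could decrease $r$. Furthermore, no direction strictly decreases both terms to first order, so a convex combination of their gradients vanishes:
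\[
\tau\big(-\Phi'(r),1\big)+(1-\tau)\big(1,-\Phi'(s)\big)=0,\qquad\tau\in[0,1].
\]
This forces $0<\tau<1$, and \eqref{eq:cycle} holds with $\kappa^2=(1-\tau)/\tau$. Lemma~\ref{le:cycle} now gives $(p,v)\in\cF_+\cup\cF_-$ with $H(p,v)=\psi(r,s)$. Since $\sigma,\theta,s>0>r$, formula \eqref{eq:coord} shows that $p_{n+1}>0$. Thus $(p,v)\in\cF_+$ and $\min_\Omega\psi\ge\mu_+$.
\end{proof}

\subsection{Characterization of Hyperbolically Convex Quadratic Functions}\label{sec:main}

In this section we remove the regularity assumption. Formula \eqref{eq:maxmin} may fail without it, for example when $b=0$, but the conditions on the inertia pass to the limit.

\begin{lemma}\label{le:approx}
Let $A$ be admissible and $m\in\R$. There are regular pairs $(A^k,b^k)\to(A,b)$ and numbers $m_k\to m$ such that, marking the associated objects with a superscript $k$,
\[
M^k_{m_k}(r,s)\succeq M_m(r,s)\ \text{ for all }r,s,\qquad \mu_\pm^k-m_k\ge\mu_\pm-m,\qquad\lambda_0^k\le\lambda_0,\quad\lambda_1^k\ge\lambda_1 .
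\]
\end{lemma}
\begin{proof}
Let $m_k:=m-1/k$. Diagonalize $A+\I/k$ as in Lemma~\ref{le:pencil}(i), and perturb its diagonal entries and the coordinates of $Q^\top b$. This gives regular pairs arbitrarily close to $(A+\I/k,b)$. Choose one, at distance at most $1/k$, for which
\[
\Delta_k:=\begin{pmatrix}A^k-A&b^k-b\\(b^k-b)^\top&m-m_k\end{pmatrix}\succ0 .
\]
Then $M^k_{m_k}=M_m+\Delta_k$, and \eqref{eq:U} gives $H^k-m_k=H-m+\tr(U^\top\Delta_kU)\ge H-m$ on $\cF_\pm$. The last two inequalities follow from $A^k\succeq A$ and Lemma~\ref{le:pencil}(ii).
\end{proof}

The next two propositions describe the smaller and the larger of the numbers $\mu_\pm$. For the first one we need the cone
\[
\widehat\cL:=\{\xi\in\R^{n+2}:\ \xi^\top N^{-1}\xi\le0,\ \xi_{n+1}\ge0\},
\]
which is linearly isomorphic to the Lorentz cone of $\R^{n+2}$, and the linear map
\[
T(X):=2(X+X^\top)-\tr(N^{-1}X)\,N,\qquad X\in\R^{(n+2)\times(n+2)}.
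\]

\begin{proposition}\label{pr:both}
For all $A=A^\top$, $b$ and $m$, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $\min\{\mu_+,\mu_-\}\ge m$;
\item[(ii)] There is an $m$-certificate;
\item[(iii)] There are $\alpha\in\R$ and $\xi,\eta\in\widehat\cL$ such that
$\begin{pmatrix}A+\alpha\J&b\\ b^\top&-m\end{pmatrix}\succeq T(\xi\eta^\top)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We start with (i)$\Rightarrow$(ii). By Lemma~\ref{le:adm}, $A$ is admissible. The sequence of Lemma~\ref{le:approx} satisfies $\mu_\pm^k\ge m_k$. Apply \eqref{eq:maxmin} to that one of the pairs $(A^k,\pm b^k)$ for which $\sigma$ is negative. By \eqref{eq:s1} and \eqref{eq:s2}, we obtain an $m_k$-certificate $(r_k,s_k)$ for $(A^k,b^k)$ with $\lambda_0^k<r_k<\lambda_1^k<s_k$. Thus $(r_k)$ is bounded and $(s_k)$ is bounded from below. If $s_k\to+\infty$ along a subsequence, then $M^k_{m_k}(s_k,r_k)/s_k$ tends to $-\diag(\J,1)$. This matrix has $n+1\ge2$ negative eigenvalues, contrary to Lemma~\ref{le:lin}(ii). So $(r_k,s_k)$ has a cluster point, which is an $m$-certificate by the same lemma.

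We turn to (ii)$\Rightarrow$(iii). Let $(r,s)$ be an $m$-certificate. If $s\le r$, take $\alpha=-r$ and $\xi=\eta=0$. Otherwise let $\delta:=(s-r)/2>0$ and $\alpha:=-(r+s)/2$, and denote by $W$ the left-hand side of (iii). Then $W+\delta N=M_m(r,s)$ and $W-\delta N=M_m(s,r)$. For $\varepsilon>0$, the matrix $W_\varepsilon:=W+\varepsilon\I$ therefore satisfies
\begin{equation}\label{eq:W}
W_\varepsilon+\delta N\succ0,\qquad\nu(W_\varepsilon-\delta N)\le1 .
\end{equation}
By Lemma~\ref{le:lin}(iv), there is a basis $\zeta_0,\dots,\zeta_{n+1}$ of $\R^{n+2}$ such that
\[
N=-\zeta_0\zeta_0^\top+\sum_{i\ge1}\zeta_i\zeta_i^\top,\qquad W_\varepsilon=\sum_{i\ge0}w_i\zeta_i\zeta_i^\top,\qquad w_1\le\dots\le w_{n+1}.
\]
Its Gram matrix with respect to $N^{-1}$ is $\diag(-1,1,\dots,1)$, and we may assume that $\zeta_0\in\widehat\cL$. The vectors $\xi:=\sqrt{\delta/2}\,(\zeta_0+\zeta_1)$ and $\eta:=\sqrt{\delta/2}\,(\zeta_0-\zeta_1)$ then belong to $\widehat\cL$, and $\xi^\top N^{-1}\eta=-\delta$. From \eqref{eq:W} we get $w_0>\delta$, $w_1>-\delta$ and $w_2\ge\delta$. Hence
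\[
W_\varepsilon\succeq\delta\left(N+2\zeta_0\zeta_0^\top-2\zeta_1\zeta_1^\top\right)=T(\xi\eta^\top).
\]
The $(n+1)$-th diagonal entry of this inequality gives $4\xi_{n+1}\eta_{n+1}\le W_{n+1,n+1}+\varepsilon+\delta$. Replacing $(\xi,\eta)$ by $(t\xi,\eta/t)$ with a suitable $t>0$, we may assume that $\xi_{n+1}=\eta_{n+1}$. Then $\xi$ and $\eta$ stay bounded as $\varepsilon\downarrow0$, and a cluster point satisfies (iii).

It remains to prove (iii)$\Rightarrow$(i). By \eqref{eq:U}, it suffices to show that
\begin{equation}\label{eq:trT}
\tr\left(U^\top T(\xi\eta^\top)U\right)\ge0,\qquad\text{whenever }U^\top NU=\I\text{ and }\xi,\eta\in\widehat\cL .
\end{equation}
Complete the columns $u_1,u_2$ of $U$ to a basis $u_0,\dots,u_{n+1}$ whose Gram matrix with respect to $N$ is $\diag(-1,1,\dots,1)$, and write $\xi^{(i)}:=u_i^\top\xi$. Then $\xi^\top N^{-1}\eta=-\xi^{(0)}\eta^{(0)}+\sum_{i\ge1}\xi^{(i)}\eta^{(i)}$. For a suitable sign of $u_0$, the cone $\widehat\cL$ is given by $\xi^{(0)}\ge|(\xi^{(1)},\dots,\xi^{(n+1)})|$. The trace in \eqref{eq:trT} equals
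\[
2\Big(\xi^{(0)}\eta^{(0)}+\xi^{(1)}\eta^{(1)}+\xi^{(2)}\eta^{(2)}-\sum_{i\ge3}\xi^{(i)}\eta^{(i)}\Big),
\]
which is nonnegative by Cauchy's inequality.
\end{proof}

\begin{proposition}\label{pr:one}
Let $A$ be admissible and $m\in\R$. The following statements are equivalent:
\begin{enumerate}
\item[(i)] $\max\{\mu_+,\mu_-\}\ge m$;
\item[(ii)] There is no $m$-obstruction;
\item[(iii)] For every $r<\lambda_0$ we have $\Phi_m(r)\le\lambda_2$, and $\Phi_m(\Phi_m(r))\le r$ if $\lambda_1<\Phi_m(r)<\lambda_2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Since the $m$-obstructions form an open set, we may always assume that the second entry of an obstruction is not an eigenvalue of $\J A$.

We first prove (i)$\Leftrightarrow$(ii) for a regular pair. Both statements are unchanged if $b$ is replaced by $-b$, so let $\sigma>0$. Then $\max\{\mu_+,\mu_-\}=\mu_+$ by Lemma~\ref{le:sign}. If $\mu_+<m$, then a minimizer in \eqref{eq:minmax} is an $m$-obstruction, by \eqref{eq:s2}. Conversely, let $(r,s)$ be an $m$-obstruction. By \eqref{eq:s2} we have $s-\Phi(r)<m$, and also $r-\Phi(s)<m$ if $s<\lambda_2$. If $s>\lambda_2$, replace $s$ by a number slightly smaller than $\lambda_2$. Both inequalities then hold, because $\Phi(t)\to+\infty$ as $t\uparrow\lambda_2$. In either case \eqref{eq:minmax} gives $\mu_+<m$.

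For a general pair we use the sequence of Lemma~\ref{le:approx}. If (i) fails, then $H<m$ at a point of $\cF_+$ and at a point of $\cF_-$. For large $k$ we have $H^k<m_k$ at both points, so $(A^k,b^k)$ has an $m_k$-obstruction. By Lemmas~\ref{le:approx} and \ref{le:lin}(i), it is an $m$-obstruction for $(A,b)$. Conversely, an $m$-obstruction for $(A,b)$ is an $m_k$-obstruction for $(A^k,b^k)$ when $k$ is large, by Lemma~\ref{le:lin}(ii) and the continuity of the eigenvalues. Hence $\mu_\pm-m\le\mu_\pm^k-m_k<0$, and (i) fails.

Finally we prove (ii)$\Leftrightarrow$(iii). Let $(r,s)$ be an $m$-obstruction, so that $s<\Phi_m(r)$ by \eqref{eq:s2}. If $s>\lambda_2$, then (iii) fails. If $s<\lambda_2$, then also $r<\Phi_m(s)$. The function $\Phi_m$ is continuous on $(-\infty,\lambda_0)$ and tends to $-\infty$ at $-\infty$, so $\Phi_m(r')=s$ for some $r'<r$. Then $\Phi_m(\Phi_m(r'))>r>r'$, and again (iii) fails. Conversely, let (iii) fail at $r$. If $\Phi_m(r)>\lambda_2$, take $s\in(\lambda_2,\Phi_m(r))$ that is not an eigenvalue of $\J A$. Otherwise $\lambda_1<\Phi_m(r)<\lambda_2$ and $\Phi_m(\Phi_m(r))>r$, and we take $s$ slightly smaller than $\Phi_m(r)$. In both cases \eqref{eq:s2} and \eqref{eq:s3} show that $(r,s)$ is an $m$-obstruction.
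\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $n\ge1$, $m\in\R$, and let $f:\Hn\to\R$ be given by $f(p)=p^\top Ap+4b^\top p+c$ with $A=A^\top$. If $A$ is not admissible, then $f$ is not $m$-convex. Assume that $A$ is admissible. Let $\lambda_0\le\dots\le\lambda_n$ be the eigenvalues of $\J A$ and let $\sigma$ be as in Definition~\ref{def:sigma}.

\noindent{\bf (a)} If $\sigma\le0$, then the following statements are equivalent:
\begin{enumerate}
\item[(i)] The function $f$ is $m$-convex;
\item[(ii)] There are $r,s\in\R$ such that $M_m(r,s)$ is positive semidefinite and $M_m(s,r)$ has at most one negative eigenvalue;
\item[(iii)] There are $\alpha\in\R$ and $\xi,\eta\in\widehat\cL$ such that
$\begin{pmatrix}A+\alpha\J&b\\ b^\top&-m\end{pmatrix}-T(\xi\eta^\top)$ is positive semidefinite.
\end{enumerate}
{\bf (b)} If $\sigma\ge0$, then the following statements are equivalent:
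\begin{enumerate}
\item[(i)] The function $f$ is $m$-convex;
\item[(ii)] For all $r<\lambda_0$ and $s>\lambda_1$, at least one of $M_m(r,s)$ and $M_m(s,r)$ has at most one negative eigenvalue;
\item[(iii)] For every $r<\lambda_0$ we have $\Phi_m(r)\le\lambda_2$, and $\Phi_m(\Phi_m(r))\le r$ if $\lambda_1<\Phi_m(r)<\lambda_2$.
\end{enumerate}
In particular, the case $m=0$ characterizes all hyperbolically convex quadratic functions.
\end{theorem}
\begin{proof}
By \eqref{eq:mu}, $f$ is $m$-convex if and only if $\mu_+\ge m$. So the first statement is Lemma~\ref{le:adm}. By Lemma~\ref{le:sign}, we have $\mu_+=\min\{\mu_+,\mu_-\}$ if $\sigma\le0$, and $\mu_+=\max\{\mu_+,\mu_-\}$ if $\sigma\ge0$. Hence (a) follows from Proposition~\ref{pr:both} and (b) from Proposition~\ref{pr:one}.
\end{proof}

\begin{example}
Let $b=0$ and let $A$ be admissible. Then $\sigma=0$, and for $m=0$ condition (a)(iii) holds with $\xi=\eta=0$. This is the matrix condition of Theorem~\ref{th:FNZ}. Moreover, $\Phi_m(t)=t+m$, and (b)(iii) shows that $p^\top Ap$ is $m$-convex if and only if $m\le\lambda_1-\lambda_0$.
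\end{example}

\begin{example}
The function $p_{n+1}$ is hyperbolically convex and $-p_{n+1}$ is not, although their matrices $M_0(r,s)$ are congruent. Hence the distinction according to the sign of $\sigma$ cannot be dropped.
\end{example}

When $\sigma=0$ both parts of the theorem apply. Combining them gives a closed form for least squares functions in the coordinates $\bar p$.

\begin{corollary}\label{co:ls}
Let $D\in\R^{n\times n}$ be symmetric positive definite, $\beta\in\R^n\setminus\{0\}$ and $s_0:=\beta^\top D^{-1}\beta$. The function $f(p)=\bar p^\top D\bar p+4\beta^\top\bar p+c$ is hyperbolically convex if and only if
\[
D+\frac1{s_0}\beta\beta^\top\succeq s_0\I .
\]
\end{corollary}
\begin{proof}
Here $\lambda_0=0$, $\lambda_1$ is the smallest eigenvalue of $D$, $z=e_{n+1}$ and $\sigma=0$. Let $S:=D-s_0\I+\beta\beta^\top/s_0$. Taking Schur complements, we see that $M_0(0,s_0)\succeq0$ and $\nu(M_0(s_0,0))=1+\nu(S)$. If $S\succeq0$, then $f$ is convex by Theorem~\ref{th:main}(a). Otherwise $s_0>\lambda_1$, and $\nu(M_0(s,r))\ge2$ for all $(r,s)$ near $(0,s_0)$. Since $\Phi(r)\to s_0$ as $r\uparrow0$, we can choose such a pair with $r<0$ and $\lambda_1<s<\Phi(r)$. By \eqref{eq:s2} and Theorem~\ref{th:main}(b), $f$ is not convex.
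\end{proof}

\begin{example}
Let $n\ge2$ and $q\in\R^n$. The function $|\bar p-q|^2$ is hyperbolically convex if and only if $|q|\le2$. For $q\ne0$ this is Corollary~\ref{co:ls} with $D=\I$ and $\beta=-q/2$. In particular, boundedness from below does not imply convexity when $b\ne0$.
\end{example}

Condition (a)(iii) is bilinear in $\xi$ and $\eta$. To make it linear we use a theorem of Hildebrand \cite{Hildebrand2011}: for $k\ge3$, the cone of linear maps $Y$ that send the Lorentz cone of $\R^k$ into itself has the form $\{Y:\mathcal A(Y,Z)\succeq0\text{ for some }Z\}$, where $\mathcal A$ is an explicit linear map into the symmetric matrices of order $(k-1)^2$.

\begin{corollary}\label{co:lmi}
The set of triples $(A,b,m)$ for which both $f(p)$ and $f(-p)$ are $m$-convex is a projection of a set defined by linear equations and two linear matrix inequalities, of orders $n+2$ and at most $(n+1)^2$. If $A$ is admissible and $\sigma\le0$, then $f$ is $m$-convex if and only if $(A,b,m)$ belongs to this set.
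\end{corollary}
\begin{proof}
Let $\mathcal S$ be the convex cone generated by the matrices $\xi\eta^\top$ with $\xi,\eta\in\widehat\cL$. Inequality \eqref{eq:trT} extends to $\mathcal S$ by linearity. So in Proposition~\ref{pr:both}(iii) we may replace $\xi\eta^\top$ by an arbitrary $X\in\mathcal S$, which gives the inequality of order $n+2$.

The cone $\mathcal S$ has a compact base, so it is closed. It is therefore the dual of the cone of all $Y$ with $\xi^\top Y\eta\ge0$ for $\xi,\eta\in\widehat\cL$. After a linear change of variables, the latter is Hildebrand's cone with $k=n+2$. Let $V$ be the linear span of the solutions of $\mathcal A(Y,Z)\succeq0$. Restricting $\mathcal A$ to $V$ and removing the common kernel of its values makes this inequality strictly feasible. By conic duality, $X\in\mathcal S$ if and only if there is $P\succeq0$, of order at most $(n+1)^2$, with $\tr(X^\top Y)=\tr(P\mathcal A(Y,Z))$ for all $(Y,Z)\in V$. This proves the first statement. The second follows from Lemma~\ref{le:sign}.
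\end{proof}

\section{Hyperbolically Convex Forms of Higher Degree}\label{sec:high}

In this section we show that, unless ${\rm P}={\rm NP}$, there is no efficient characterization in degree three or more, even for homogeneous polynomials. In the Euclidean space the corresponding threshold is degree four \cite{AOPT2013}. For a form $g$ of degree $d$ on $\R^n$, let $\|g\|:=\max_{|u|=1}|g(u)|$ and let $G$ be the symmetric $d$-linear form with $G(u,\dots,u)=g(u)$. A theorem of Banach \cite{Banach1938} states that
\begin{equation}\label{eq:banach}
|G(u_1,\dots,u_d)|\le\|g\|\,|u_1|\cdots|u_d| .
\end{equation}

\begin{lemma}\label{le:form}
Let $g$ be a form of degree $d\ge1$ on $\R^n$ with $\max_{|u|=1}g(u)=\|g\|$, and let $\kappa\in\R$. Then $f(p):=\kappa p_{n+1}^d-g(\bar p)$ is hyperbolically convex if and only if $\kappa\ge\|g\|$.
\end{lemma}
\begin{proof}
Along the geodesic \eqref{eq:geo} we have
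\[
f(\gamma(t))=\sum_{j=0}^d\binom dj c_je^{(2j-d)t},\qquad
c_j:=\kappa|\bar x|^j|\bar y|^{d-j}-G(\underbrace{\bar x,\dots,\bar x}_{j},\bar y,\dots,\bar y).
\]
If $\kappa\ge\|g\|$, then all $c_j$ are nonnegative by \eqref{eq:banach}, and $f\circ\gamma$ is convex. If $\kappa<\|g\|$, choose $x\in\partial\cL$ with $|\bar x|=1$ and $g(\bar x)=\|g\|$. Then $c_d<0$, so $(f\circ\gamma)''(t)<0$ for large $t$.
\end{proof}

\begin{theorem}\label{th:hard}
Fix $d\ge3$. Given $n$ and a form of degree $d$ on $\R^{n+1}$ with rational coefficients, it is co-NP-hard to decide whether the form is hyperbolically convex on $\Hn$.
\end{theorem}
\begin{proof}
We use the construction of \cite{Nesterov2003}, see also \cite{HillarLim2013}. Consider a graph with vertex set $V$, edge set $E\ne\emptyset$ and clique number $\omega$. By the theorem of Motzkin and Straus \cite{MotzkinStraus1965}, the maximum of $\sum_{ij\in E}x_i^2x_j^2$ over $|x|=1$ is $(1-1/\omega)/2$. Define
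\[
g(x,y,t):=t^{d-3}\sum_{ij\in E}x_ix_jy_{ij},\qquad(x,y,t)\in\R^V\times\R^E\times\R .
\]
This form is odd in $y$, so its maximum on the unit sphere is $\|g\|$. Maximizing first over the direction of $y$, then over that of $x$, and then over $|x|,|y|,|t|$, we obtain
\[
\|g\|^2=C_d\Big(1-\frac1\omega\Big),\qquad C_d:=\frac{2(d-3)^{d-3}}{d^d},\qquad 0^0:=1 .
\]
Given $1\le k\le|V|$, we can compute in polynomial time a rational $\kappa\ge0$ with $C_d(1-1/k)\le\kappa^2<C_d(1-1/(k+1))$. Let $n:=|V|+|E|+1$. By Lemma~\ref{le:form}, the form $\kappa p_{n+1}^d-g(\bar p)$ is hyperbolically convex if and only if $\omega\le k$. Deciding the latter is co-NP-complete.
\end{proof}

\section{Final Remarks}\label{sec:fr}

Theorem~\ref{th:main} replaces the Hessian condition, which involves $2n-1$ free variables, by conditions in one or two real variables. Its content lies in the explicit form of these conditions. The mere existence of a polynomial time test in degree two can also be deduced from the general algorithm of Grigoriev and Pasechnik \cite{GrigorievPasechnik2005}, because the Hessian condition involves a bounded number of quadratic polynomials.

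Two questions are left open. First, Corollary~\ref{co:lmi} gives a semidefinite representation of the cone of quadratic functions that are convex on both sheets of the hyperboloid. We do not know whether the larger cone of all hyperbolically convex quadratic functions has such a representation for $n\ge2$. Second, our results concern the whole space $\Hn$. On a proper convex subset, such as a ball, the matrix $A$ need not be admissible and the sign changes used in Lemma~\ref{le:min} need not preserve the domain. This case, raised in \cite{FNZ2022}, seems to require further ideas.

\begin{thebibliography}{99}

\bibitem{AOPT2013}
A.~A. Ahmadi, A.~Olshevsky, P.~A. Parrilo, and J.~N. Tsitsiklis.
NP-hardness of deciding convexity of quartic polynomials and related problems.
{\em Math. Program.}, 137:453--476, 2013.

\bibitem{Banach1938}
S.~Banach.
\"Uber homogene Polynome in $(L^2)$.
{\em Studia Math.}, 7:36--44, 1938.

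\bibitem{BoltonNemeth}
R.~Bolton and S.~Z. N\'emeth.
Why study the spherical convexity of non-homogeneous quadratic functions, and what makes it surprising?
arXiv:2406.04205, 2024.

\bibitem{Boumal2023}
N.~Boumal.
{\em An Introduction to Optimization on Smooth Manifolds}.
Cambridge University Press, 2023.

\bibitem{FerreiraNemeth2019}
O.~P. Ferreira and S.~Z. N\'emeth.
On the spherical convexity of quadratic functions.
{\em J. Global Optim.}, 73:537--545, 2019.

\bibitem{FNZ2022}
O.~P. Ferreira, S.~Z. N\'emeth, and J.~Zhu.
Convexity of sets and quadratic functions on the hyperbolic space.
{\em J. Optim. Theory Appl.}, 2022. doi:10.1007/s10957-022-02073-4; arXiv:2110.06514.

\bibitem{FNZ2023}
O.~P. Ferreira, S.~Z. N\'emeth, and J.~Zhu.
Convexity of non-homogeneous quadratic functions on the hyperbolic space.
{\em J. Optim. Theory Appl.}, 199:1085--1105, 2023.

\bibitem{GrigorievPasechnik2005}
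D.~Grigoriev and D.~V. Pasechnik.
Polynomial-time computing over quadratic maps I: sampling in real algebraic sets.
{\em Comput. Complexity}, 14:20--52, 2005.

\bibitem{Hildebrand2011}
R.~Hildebrand.
An LMI description for the cone of Lorentz-positive maps II.
{\em Linear Multilinear Algebra}, 59:719--731, 2011.

\bibitem{HillarLim2013}
C.~J. Hillar and L.-H. Lim.
Most tensor problems are NP-hard.
{\em J. ACM}, 60(6):Art. 45, 2013.

\bibitem{HornJohnson}
R.~A. Horn and C.~R. Johnson.
{\em Matrix Analysis}.
Cambridge University Press, second edition, 2013.

\bibitem{KovacVeselic1995}
J.~Kova\v{c}-Striko and K.~Veseli\'c.
Trace minimization and definiteness of symmetric pencils.
{\em Linear Algebra Appl.}, 216:139--158, 1995.

\bibitem{Martinez1994}
J.~M. Mart\'{\i}nez.
Local minimizers of quadratic functions on Euclidean balls and spheres.
{\em SIAM J. Optim.}, 4:159--176, 1994.

\bibitem{MotzkinStraus1965}
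T.~S. Motzkin and E.~G. Straus.
Maxima for graphs and a new proof of a theorem of Tur\'an.
{\em Canad. J. Math.}, 17:533--540, 1965.

\bibitem{Nesterov2003}
Yu. Nesterov.
Random walk in a simplex and quadratic optimization over convex polytopes.
CORE Discussion Paper 2003/71, Universit\'e catholique de Louvain, 2003.

\bibitem{NickelKiela2018}
M.~Nickel and D.~Kiela.
Learning continuous hierarchies in the Lorentz model of hyperbolic geometry.
In {\em Proceedings of the 35th International Conference on Machine Learning}, pages 3779--3788, 2018.

\bibitem{SternWolkowicz1995}
R.~J. Stern and H.~Wolkowicz.
Indefinite trust region subproblems and nonsymmetric eigenvalue perturbations.
{\em SIAM J. Optim.}, 5:286--313, 1995.

\bibitem{Tabaghi2021}
P.~Tabaghi and I.~Dokmani\'c.
On Procrustes analysis in hyperbolic space.
{\em IEEE Signal Process. Lett.}, 28:1120--1124, 2021.

\end{thebibliography}
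\end{document}
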